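\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Ep}{\mathbb E}
\newcommand{\thet}{\boldsymbol\theta}
\newcommand{\thetao}{\boldsymbol\theta_0}
\newcommand{\Xv}{\mathbf X}
\newcommand{\Yv}{\mathbf Y}
\newcommand{\xv}{\mathbf x}
\newcommand{\yv}{\mathbf y}
\newcommand{\tv}{\mathbf t}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\Qn}{\mathcal Q_n}

\title{Consistency and Exact Minimax Risk in $r$-Largest Generalized
Extreme-Value Models with Outliers in Every Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ independent blocks from the $r$-largest generalized
extreme-value ($r$GEV) model, with $r$ fixed, and an adversary who sees the data
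and may replace up to $q\ge1$ of the $r$ values in each of a fraction
$\varepsilon$ of the blocks. For fixed $\varepsilon\in(0,1]$, consistent
estimation on compact parameter sets is possible if and only if $r\ge2q+1$,
whatever the shape $k=-\gamma$. In that case the local minimax absolute error
for the shape is asymptotic to $qB(k)\log\log n/\log n$. Here $B$ is an explicit
Chebyshev constant that depends on neither $r$ nor $\varepsilon$, and
$B(k)\approx3.59k$ for $k>0$. A finite upper endpoint has minimax rate
$n^{-k/(2q+1)}$. For $r\ge2q+1$ and $k\ne0$ we also find the exact constant for
return levels, and their minimax rate
$n^{-1/2}+\min\{\varepsilon,(\log\log n)^2/\log n\}$ when $\varepsilon$ varies
with $n$. The lower bounds come from a coupling of two $r$GEV laws under which,
with high probability, no block differs in more than $2q$ values.
\end{abstract}

\noindent{\bf Keywords}: Cellwise contamination; coupling; minimax lower bound;
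return level; $r$ largest order statistics; strong consistency.

\section{Introduction}
\label{sec:introduction}

The $r$GEV model describes the $r$ largest observations in each of $n$ blocks
\citep{Weissman1978,Smith1986,Tawn1988}. Its support moves with the parameter,
which places it among the non-regular families of \citet{Smith1985}. For $r=1$,
\citet{Dombry2015} and \citet{BucherSegers2017} made the likelihood theory
rigorous. \citet{ParkShinPark2026} then treated every fixed $r$: the maximum
likelihood estimator over a compact set is strongly consistent for shapes
$k<1$, and it is root-$n$ consistent and efficient for $k<1/2$. They take the
recorded vectors to be exactly $r$GEV, which presumes successful declustering,
and they propose their information bound as a yardstick for robust procedures.
It is natural to ask how far their conclusions can be extended to imperfect
records. The likelihood itself tolerates very little: when $k>0$, one value
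above the upper endpoint makes it vanish near the true parameter. We answer the
question for the class of all estimators.

Robust estimators were proposed for the $r$GEV model by \citet{Dupuis1997} and
for the GEV model by \citet{HuetProsdocimi2025}. \citet{Bhattacharya2019} showed
that a trimmed Hill estimator remains rate optimal when a vanishing fraction of
the upper order statistics is corrupted. If a fixed fraction of whole
observations is arbitrary, consistency is impossible in any smooth parametric
model \citep{ChenGaoRen2018}. An $r$GEV observation is a vector, however, and a
wrong reading, a missed storm or a storm counted twice changes only one of its
values. This is a form of cellwise contamination \citep{Alqallaf2009}, for which
lower bounds are known in mean and covariance estimation
\citep{Liu2021,LouniciPacreau2023}. The closest precedents for our results are
the one-sided contamination model of \citet{Carpentier2021} and the missing-data
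model of \citet{Ma2024}. In both, a restriction on the contamination allows a
Gaussian mean to be estimated at a logarithmic rate although a fixed fraction of
the sample is affected. We know of no earlier minimax theory for the $r$GEV model
with corrupted values.

Suppose that up to $q$ values may be replaced in each of a fraction
$\varepsilon$ of the blocks. For fixed $\varepsilon>0$, including
$\varepsilon=1$, consistent estimation is possible exactly when $r\ge2q+1$
(Theorem~\ref{thm:consistency}). Three order statistics thus suffice even if
every block contains an arbitrary outlier. For $r\ge2q+1$ and fixed
$\varepsilon$, the local minimax absolute error for the shape is asymptotic to
\[
qB(k)\,\frac{\log\log n}{\log n},
\]
with $B$ given in \eqref{eq:B}, and for $k\ne0$ return levels have an exact
constant at the rate $(\log\log n)^2/\log n$ (Theorem~\ref{thm:exact}). Order
statistics beyond the first $2q+1$ bring no first-order gain. For $k\ne0$, the
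root-$n$ rate for return levels survives if and only if
$\varepsilon=O(n^{-1/2})$ (Theorem~\ref{thm:rates}). A finite upper endpoint can
still be estimated at a polynomial rate, which we determine
(Theorem~\ref{thm:endpoint}).

The information that survives lies in the lower tail. A block with no value
above a low level is very improbable, and changing $q$ values alters the
probability of such a void only by a polynomial factor. This gives a confidence
band, and we estimate by the midpoint of the values compatible with it, as in
optimal recovery \citep{MicchelliRivlin1977}. The matching bound is a two-point
argument of the kind used by \citet{DonohoLiu1991} and \citet{ChenGaoRen2018}.
The main work is to show that two laws fitting the same band, with a small
margin, cannot be told apart by \emph{any} feature of the $r$-dimensional data.
A maximal coupling does not do this, because it may change all $r$ values of a
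block. We instead move the excess mass along short paths, each step of which
changes at most $2q$ values (Proposition~\ref{prop:coupling}).

Section~\ref{sec:model} defines the model, Section~\ref{sec:consistency} treats
consistency, and Section~\ref{sec:results} gives the minimax results.
Section~\ref{sec:constants} evaluates the constants and
Section~\ref{sec:discussion} describes the limits of the theory. The longer
proofs are in the appendix.

\section{Model and contamination}
\label{sec:model}

\subsection{The $r$GEV model with fixed $r$}

We use the sign convention of \citet{ParkShinPark2026}, in which $k$ is minus
the extreme-value index. For
$\thet=(\mu,\sigma,k)\in\Theta=\R\times(0,\infty)\times\R$ and $t>0$, put
\[
x_{\thet}(t)=\mu+\sigma V_k(t),\qquad
V_k(t)=\frac{1-t^k}{k},\qquad V_0(t)=-\log t .
\]
The inverse of the decreasing map $x_{\thet}$ is denoted by $T_{\thet}$. For
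$k\ne0$ it equals $w_{\thet}^{1/k}$, where $w_{\thet}(x)=1-k(x-\mu)/\sigma$, and
$\omega(\thet)=\mu+\sigma/k$ is the upper endpoint if $k>0$ and the lower
endpoint if $k<0$.

The $r$GEV law $P_{\thet}$ is the law of $\Xv=(X^{(1)},\ldots,X^{(r)})$ with
$X^{(j)}=x_{\thet}(T_j)$, where $T_1<\cdots<T_r$ are the first arrival times of a
unit-rate Poisson process. These times have joint density $e^{-t_r}$ on
$0<t_1<\cdots<t_r$, and
\begin{equation}
P(T_j>t)\le(1+t)^{j-1}e^{-t}\quad(t>0),\qquad
\frac{t^j}{e\,j!}\le P(T_j\le t)\le t^j\quad(0<t\le1).
\label{eq:gamma}
\end{equation}
For fixed $0<p<1$ the return level is $z_p(\thet)=x_{\thet}(y_p)$, with
$y_p=-\log(1-p)$.

\subsection{Corrupted blocks}

Regard a vector of $r$ values as a multiset, and let $d(\xv,\yv)$ be the
smallest number of values of $\xv$ that must be replaced to obtain $\yv$. Fix an
integer $q\ge1$ and let $\varepsilon=\varepsilon_n\in[0,1]$. The clean blocks
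$\Xv_1,\ldots,\Xv_n$ are i.i.d.\ with law $P_{\thet}$. We observe
$\Yv_1,\ldots,\Yv_n$, each sorted in nonincreasing order, such that almost surely
\begin{equation}
d(\Xv_i,\Yv_i)\le q\quad\text{for all }i,\qquad
\#\{i:\Yv_i\ne\Xv_i\}\le\varepsilon n .
\label{eq:contamination}
\end{equation}
The joint distribution is otherwise arbitrary. Let $\Qn(\thet)$ be the set of all
resulting laws of $(\Yv_1,\ldots,\Yv_n)$. Inserting a spurious event or deleting a
genuine one before the $r$ largest values are extracted counts as one
replacement. For a real functional $\psi$ and $U\subset\Theta$, the minimax risk
is
\[
R_n(\psi;U)=\inf_{\widehat\psi}\ \sup_{\thet\in U}\ \sup_{Q\in\Qn(\thet)}
\Ep_Q|\widehat\psi-\psi(\thet)| .
\]
Throughout, $r$ and $q$ are fixed, $n$ is large, and
\[
m=2q,\qquad L=\log n,\qquad \ell=\log\log n .
\]
The letters $c$ and $C$ denote positive constants that do not depend on $n$.

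\section{Strong consistency}
\label{sec:consistency}

Let $r\ge m+1$ and put $Z_i=Y_i^{(q+1)}$. Replacing $q$ values changes the number
of values above any level by at most $q$, so
\begin{equation}
X_i^{(m+1)}\le Z_i\le X_i^{(1)}.
\label{eq:sandwich}
\end{equation}
Write $Z_{1:n}\le\cdots\le Z_{n:n}$ for the ordered $Z_i$, and set
$s_j=\log\{n/(2j)\}$ and $\Delta_n=m\log(2L)+\log4$. Given a compact set
$K\subset\Theta$, let $\Cn$ consist of those $\thet\in K$ for which
\begin{align}
x_{\thet}(s_j+\Delta_n)&\le Z_{j:n}\le x_{\thet}(s_j)
\qquad(L^2\le j\le n/4),\label{eq:band}\\
x_{\thet}(n^{-1/(m+2)})&\le Z_{n:n}\le x_{\thet}(n^{-3}).\label{eq:top}
\end{align}

\begin{lemma}[Coverage]
\label{lem:coverage}
Let $\thet\in K$ be the true parameter. There is an event, determined by the clean
blocks and of probability at least $1-Cn^{-2}$, on which $\thet\in\Cn$ for every
sample satisfying \eqref{eq:contamination}. The constant $C$ depends only on $q$.
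\end{lemma}

The size of $\Cn$ is governed by a problem of best uniform approximation. With
$\|\cdot\|$ the supremum norm over $0<u\le1$, define
\begin{equation}
B(k)=
\begin{cases}
|k|\big/\min_{\alpha,\beta}\|u\log u+\beta u+\alpha u^{1-k}\|,&k<0,\\[1mm]
2\big/\min_{\alpha,\beta}\|u\log^2u+\beta u\log u+\alpha u\|,&k=0,\\[1mm]
k\big/\min_{\beta}\|u\log u+\beta u\|,&k>0.
\end{cases}
\label{eq:B}
\end{equation}
The minima are positive by linear independence.

\begin{lemma}[Diameter]
\label{lem:diameter}
Put $h_n=\Delta_n/L$. Along any subsequence of $n$, let $\thet_n$ and $\thet_n'$
belong to $\Cn$ for the same, arbitrary, data, and suppose that
$\thet_n\to\thetao=(\mu_0,\sigma_0,k_0)$. Then $\thet_n'\to\thetao$ and
$\limsup|k_n'-k_n|/h_n\le B(k_0)$. If $k_0\ne0$, then also
\[
z_p(\thet_n')-z_p(\thet_n)
=\frac{\sigma_ny_p^{k_n}}{k_n}(k_n'-k_n)\,\ell+O(h_n).
\]
\end{lemma}

\begin{theorem}[Consistency threshold]
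\label{thm:consistency}
Let $\varepsilon\in(0,1]$ be fixed and let $\thetao\in\Theta$ be the true
parameter.
\begin{enumerate}
\item[(i)] Let $r\ge2q+1$ and let $K$ be compact with $\thetao\in K$. With
probability one, whichever corrupted sample is presented for each $n$, the set
$\Cn$ is eventually nonempty and every sequence $\widehat\thet_n\in\Cn$ converges
to $\thetao$.
\item[(ii)] Let $r\le2q$. Every neighborhood of $\thetao$ contains a point
$\thet'\ne\thetao$ for which some $Q_n\in\Qn(\thetao)$ and $Q_n'\in\Qn(\thet')$
have total variation distance tending to zero. Hence no estimator is consistent
at both points.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:coverage} and the Borel--Cantelli lemma, $\thetao\in\Cn$
eventually, almost surely. Part (i) follows from Lemma~\ref{lem:diameter} with
$\thet_n=\thetao$. Part (ii) is proved in Appendix~\ref{app:lower}.
\end{proof}

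\section{Minimax risk and lower bounds}
\label{sec:results}

The next proposition is a converse to the band \eqref{eq:band}, whose width is
asymptotic to $m\ell$. A dot on $H$ denotes its derivative.

\begin{proposition}[Coupling]
\label{prop:coupling}
Let $r\ge m+1$, and fix $\thet\in\Theta$ and $\eta>0$. Let $\thet_n'\in\Theta$ be
such that $H=T_{\thet_n'}\circ x_{\thet}$ is defined on $J_n=[n^{-2},L+L/\ell]$ and
satisfies there, with $\rho_n=O(\ell/L)$,
\begin{align}
|\log\{H(t)/t\}|+|\log\dot H(t)|&\le\rho_n\{1+|\log(t/L)|\},\label{eq:H1}\\
|H(t)-t|&\le(m-\eta)\ell .\label{eq:H2}
\end{align}
Then there is a coupling of $\Xv\sim P_{\thet}$ and $\Xv'\sim P_{\thet_n'}$ with
\[
P\{d(\Xv,\Xv')>m\}=o(1/n),\qquad
P(\Xv\ne\Xv')\le C\rho_n\ell+o(1/n),
\]
where $C$ depends only on $r$.
\end{proposition}

Let $U_\delta$ be the open ball of radius $\delta$ about $\thetao$. We say that the
\emph{local minimax risk} of $\psi$ at $\thetao$ is asymptotic to $a_n$ if both
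$\liminf_nR_n(\psi;U_\delta)/a_n$ and $\limsup_nR_n(\psi;U_\delta)/a_n$ tend to one
as $\delta\downarrow0$. For continuous $\psi$ define the midpoint estimator
\[
\widehat\psi_n=\tfrac12\Bigl\{\min_{\Cn}\psi+\max_{\Cn}\psi\Bigr\},
\]
with any fixed value in $\psi(K)$ when $\Cn$ is empty. It is measurable, because
$\Cn$ is a compact-valued function of the data with closed graph.

\begin{theorem}[Exact minimax risk]
\label{thm:exact}
Let $r\ge2q+1$ and $\varepsilon_nL/\ell^2\to\infty$, which includes every fixed
$\varepsilon\in(0,1]$. At every $\thetao\in\Theta$, the local minimax risk of the
shape is asymptotic to
\[
qB(k_0)\,\frac{\log\log n}{\log n}.
\]
If $k_0\ne0$, the local minimax risk of $z_p$ is asymptotic to
\[
q\,\frac{B(k_0)}{|k_0|}\,\sigma_0y_p^{k_0}\,\frac{(\log\log n)^2}{\log n}.
\]
The midpoint estimators attain both, for any compact $K$ with $\thetao$ in its
interior.
\end{theorem}

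\begin{proof}
The lower bounds are proved in Appendix~\ref{app:lower}. For the upper bounds, let
$D_n(\psi;U)$ be the supremum of $\max_{\Cn}\psi-\min_{\Cn}\psi$ over all data for
which $\Cn$ meets $U\subset K$. By Lemma~\ref{lem:coverage}, the risk of
$\widehat\psi_n$ on $U$ is at most $D_n(\psi;U)/2+O(n^{-2})$. We claim that
\[
\lim_{\delta\downarrow0}\limsup_n D_n(k;U_\delta)/h_n\le B(k_0).
\]
Otherwise there are, along a subsequence, data and points
$\thet_n,\thet_n',\thet_n''\in\Cn$ with $\thet_n\to\thetao$ and
$\liminf|k_n'-k_n''|/h_n>B(k_0)$. Lemma~\ref{lem:diameter} gives
$\thet_n'\to\thetao$, and a second application, to $(\thet_n',\thet_n'')$, gives a
contradiction. For $k_0\ne0$ the same argument bounds
$D_n(z_p;U_\delta)/(h_n\ell)$ in the limit by $\sigma_0y_p^{k_0}B(k_0)/|k_0|$.
Finally, $h_n/2\sim q\ell/L$.
\end{proof}

The next result covers every level of contamination, including none.

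\begin{theorem}[Rates for return levels]
\label{thm:rates}
Let $U$ be an open ball whose closure lies in $\Theta\cap\{k\ne0\}$. For every
sequence $\varepsilon_n\in[0,1]$,
\[
R_n(z_p;U)\asymp
\begin{cases}
n^{-1/2}+\min\{\varepsilon_n,\ (\log\log n)^2/\log n\},&r\ge2q+1,\\
n^{-1/2}+\varepsilon_n,&r\le2q.
\end{cases}
\]
These rates are attained without knowledge of $\varepsilon_n$.
\end{theorem}

\begin{proof}
The lower bounds are proved in Appendix~\ref{app:lower}. Let $K$ be the closure of
$U$, and let $\widetilde z$ be the empirical $(1-p)$-quantile of the $Y_i^{(1)}$,
projected onto the interval $z_p(K)$. The empirical distribution function of the
$Y_i^{(1)}$ is uniformly within $\varepsilon_n+\kappa_n$ of the GEV distribution
function, where $\kappa_n$ is the Kolmogorov statistic of the clean maxima. The GEV
quantile function is Lipschitz near $1-p$, uniformly on $K$, and $z_p(K)$ is
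bounded. Hence $|\widetilde z-z_p(\thet)|\le C(\varepsilon_n+\kappa_n)$, and
$\Ep\kappa_n\le Cn^{-1/2}$.

If $r\ge2q+1$ and $\Cn$ is nonempty, project $\widetilde z$ further onto
$[\min_{\Cn}z_p,\max_{\Cn}z_p]$. When $\thet\in\Cn$, this does not increase the
error and makes it at most $D_n(z_p;K)$. By compactness and
Lemma~\ref{lem:diameter}, $D_n(z_p;K)=O(\ell^2/L)$. Lemma~\ref{lem:coverage}
completes the proof.
\end{proof}

The three cases of \eqref{eq:B} differ because a finite upper endpoint is known
far more accurately than the other parameters.

\begin{theorem}[Upper endpoint]
\label{thm:endpoint}
Let $r\ge2q+1$ and $k_0>0$, fix $\varepsilon\in(0,1]$ and $\delta>0$, and put
$U=\{(\mu,\sigma_0,k_0):|\mu-\mu_0|<\delta\}$. Then
\[
R_n(\omega;U)\asymp n^{-k_0/(2q+1)}.
\]
The rate is attained by $Z_{n:n}$, which does not use $\sigma_0$ or $k_0$.
\end{theorem}

\begin{proof}
By \eqref{eq:sandwich}, $0\le\omega-Z_{n:n}\le(\sigma_0/k_0)M_n^{k_0}$, where $M_n$
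is the minimum of $n$ independent copies of $T_{m+1}$. By \eqref{eq:gamma},
$P(M_n>t)\le\exp(-cnt^{m+1})$ for $t\le1$, and $P(M_n>t)\le e^{-c(n-1)}P(T_{m+1}>t)$
for $t>1$. Therefore $\Ep M_n^{k_0}=O(n^{-k_0/(m+1)})$. The lower bound is proved
in Appendix~\ref{app:lower}.
\end{proof}

\section{Size of the constants}
\label{sec:constants}

\emph{Short tails.} For $\beta\ge0$, the function $u\log u+\beta u$ has maximum
$\beta$ and minimum $-e^{-1-\beta}$ on $[0,1]$. Its norm is smallest when
$\beta e^\beta=1/e$. With $W$ the Lambert function,
\[
B(k)=k/W(1/e)\approx3.591\,k\qquad(k>0).
\]

\emph{The Gumbel point.} Put $u=e^{-s}$. The extremal function in \eqref{eq:B}
equioscillates at $s=0$ and $s=b\pm a$, and its norm is
\[
(b-1)^2+1-a^2=2(1+a)e^{-a-b},\qquad\text{where }a=\coth a .
\]
This gives $a\approx1.200$, $b\approx1.810$ and $B(0)\approx9.22$. The function $B$
is continuous on $(-\infty,0]$ (Appendix~\ref{app:consistency}), while $B(0+)=0$.
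The local minimax constant at $k_0=0$ is thus determined by the heavy-tailed side.

\emph{Comparison with clean data.} For $q=1$ and $k_0=0.2$, the leading term of the
shape risk is about $0.23$ at $n=200$ and $0.14$ at $n=10^6$. For clean data with
$r=7$, the asymptotic standard deviation reported by \citet{ParkShinPark2026} is
$0.276/\sqrt n$, or $0.020$ at $n=200$. The first two figures evaluate an
asymptotic formula and are not finite-sample bounds.

\section{Discussion}
\label{sec:discussion}

\subsection{Relation to the theory for clean blocks}

For clean blocks, $r$ affects the asymptotic variance but not the range of shapes
in which consistency and the root-$n$ rate hold. Under \eqref{eq:contamination}
with fixed $\varepsilon$, the roles are reversed. The value of $r$ decides whether
the parameter can be recovered at all, and beyond $2q+1$ it has no effect on the
leading constant. The shapes $k=1/2$ and $k=1$ play no special part, and one order
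statistic per block, $Y^{(q+1)}$, carries all the first-order information.

\subsection{Scope and extensions}

The lower bounds remain valid in any larger model that contains the exact $r$GEV
laws, and for any stronger adversary. The upper bounds are more delicate. They use
the GEV form far into the lower tail, where a finite-block approximation may be
poor, so the midpoint estimator should be viewed as a proof of sharpness and not
as a practical recommendation.

The adversary in the lower bounds uses the clean values. Outliers generated
independently of them may allow faster rates. We have not determined the risk of
return levels on neighborhoods of $k=0$, nor treated $r$ or $q$ growing with $n$.

\section{Conclusion}

With a fixed positive fraction of corrupted blocks, the consistency theorem for
the $r$GEV model can be extended, by a different estimator, precisely as long as
fewer than half of the values in each block are replaced. The root-$n$ rate cannot
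be extended in this way. The shape then has local minimax risk
$qB(k)\log\log n/\log n$, however large the fixed number $r\ge2q+1$ may be.

\appendix
\section*{Appendix}

\section{Coverage and diameter of the band}
\label{app:consistency}

\begin{proof}[Proof of Lemma~\ref{lem:coverage}]
Write $T_{ij}=T_{\thet}(X_i^{(j)})$ and let $L^2\le j\le n/4$. By
\eqref{eq:sandwich}, the upper inequality in \eqref{eq:band} holds if at least $j$
of the $T_{i1}$ are at least $s_j$. Their number is binomial with mean $2j$, so by
Chernoff's bound this fails with probability at most $e^{-j/4}$.

The lower inequality holds if fewer than $j$ of the $T_{i,m+1}$ exceed
$s_j+\Delta_n$. For large $n$ we have $1+s_j+\Delta_n\le2L$, and \eqref{eq:gamma}
gives
\[
P(T_{m+1}>s_j+\Delta_n)\le(2L)^m\,\frac{2j}{n}\,\frac1{4(2L)^m}=\frac j{2n}.
\]
The failure probability is therefore at most $e^{-j/6}$. The sum of these bounds
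over $j$ is at most $2ne^{-L^2/6}=O(n^{-2})$.

Finally, \eqref{eq:top} holds if $\min_iT_{i1}\ge n^{-3}$ and
$\min_iT_{i,m+1}\le n^{-1/(m+2)}$. By \eqref{eq:gamma}, these conditions fail with
probability at most $n^{-2}$ and $\exp(-cn^{1/(m+2)})$, respectively.
\end{proof}

Let $\bm v_k(u)=(1,V_k(u),\partial_kV_k(u))^T$, whose components are linearly
independent functions of $u$. For $\bm c=(c_1,c_2,c_3)^T$ and $k\ne0$,
\begin{equation}
u^{1-k}\bm c^T\bm v_k(u)
=\Bigl(c_1+\frac{c_2}k-\frac{c_3}{k^2}\Bigr)u^{1-k}
+\Bigl(\frac{c_3}{k^2}-\frac{c_2}k\Bigr)u-\frac{c_3}k\,u\log u .
\label{eq:basis}
\end{equation}
For $k=0$ the left side equals $c_1u-c_2u\log u-\tfrac12c_3u\log^2u$. Consequently
\begin{equation}
B(k)=\max\bigl\{|c_3|:\|u^{1-k}\bm c^T\bm v_k(u)\|\le1\bigr\},
\label{eq:B-dual}
\end{equation}
where for $k>0$ the maximum is restricted to $c_1+c_2/k-c_3/k^2=0$. Since
\begin{equation}
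V_k(u)=-\log u\int_0^1u^{sk}\,ds,\qquad
\partial_kV_k(u)=-\log^2u\int_0^1s\,u^{sk}\,ds,
\label{eq:integral}
\end{equation}
the components of $u^{1-k}\bm v_k(u)$ depend continuously on $k\le0$ in the norm
$\|\cdot\|$. Together with their linear independence, this shows that $B$ is
continuous on $(-\infty,0]$.

\begin{proof}[Proof of Lemma~\ref{lem:diameter}]
We drop the index $n$ from the parameters and put
\[
a=\frac{x_{\thet'}(L)-x_{\thet}(L)}{\sigma L^k},\qquad
b=\frac{\sigma'L^{k'}}{\sigma L^k}.
\]
The identity $x_{\thet}(Lu)=x_{\thet}(L)+\sigma L^kV_k(u)$ gives
\begin{equation}
x_{\thet'}(Lu')-x_{\thet}(Lu)=\sigma L^k\{a+bV_{k'}(u')-V_k(u)\}.
\label{eq:rescale}
\end{equation}
Fix $u\in(0,1)$ and apply \eqref{eq:band} with $j=\lfloor n^{1-u}\rfloor$, for which
$s_j/L\to u$. We obtain $u_n,u_n'\to u$ such that
$Z_{j:n}=x_{\thet}(Lu_n)=x_{\thet'}(Lu_n')$. Thus
\begin{equation}
V_k(u_n)=a+bV_{k'}(u_n'),\qquad |u_n-u_n'|\le h_n .
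\label{eq:match}
\end{equation}
The ratio $\{V_k(1/8)-V_k(1/4)\}/\{V_k(1/4)-V_k(1/2)\}$ equals $2^{-k}$. Use
\eqref{eq:match} at these three values of $u$. As $k'$ is bounded, all its limit
points equal $k_0$, and it follows that $b\to1$ and $a\to0$.

Put $\bm\delta_n=(a,b-1,k'-k)^T$. Subtract $V_k(u_n')$ from both sides of
\eqref{eq:match} and expand. Since $\partial_uV_k(u)=-u^{k-1}$, this gives, for each
fixed $u$,
\[
u^{1-k_0}|\bm\delta_n^T\bm v_{k_0}(u)|\le\{1+o(1)\}h_n+o(|\bm\delta_n|).
\]
Choosing three values of $u$ at which the vectors $\bm v_{k_0}(u)$ are independent
shows that $\bm\delta_n=O(h_n)$. Every limit point $\bm c$ of $\bm\delta_n/h_n$ then
satisfies $\|u^{1-k_0}\bm c^T\bm v_{k_0}(u)\|\le1$.

If $k_0\ne0$, the identity $\omega(\thet)=x_{\thet}(L)+\sigma L^k/k$ yields
\begin{equation}
\omega(\thet')-\omega(\thet)=\sigma L^k(a+b/k'-1/k).
\label{eq:omega}
\end{equation}
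If $k_0>0$, then by \eqref{eq:top} both endpoints are within $O(n^{-c})$ of
$Z_{n:n}$. Hence $a+b/k'-1/k=o(h_n)$, and so $c_1+c_2/k_0-c_3/k_0^2=0$. In all
cases \eqref{eq:B-dual} now gives $\limsup|k'-k|/h_n\le B(k_0)$.

Next, $\sigma'=b\sigma L^{k-k'}\to\sigma_0$, because $h_n\ell\to0$. Suppose that
$k_0\ne0$. Then $\omega(\thet')-\omega(\thet)=O(h_n)$, by the preceding paragraph if
$k_0>0$ and by \eqref{eq:omega} if $k_0<0$. Thus $\thet'\to\thetao$. Moreover,
$z_p(\thet)=\omega(\thet)-\sigma y_p^k/k$ and
\[
\frac{\sigma'y_p^{k'}}{k'}
=\frac{\sigma y_p^k}{k}\,\frac{bk}{k'}\Bigl(\frac{y_p}L\Bigr)^{k'-k}
=\frac{\sigma y_p^k}{k}\{1-(k'-k)\ell+O(h_n)\},
\]
which is the stated expansion.

If $k_0=0$, then eventually $|k|,|k'|\le1/4$. Equation \eqref{eq:rescale} with
$u=u'=1/L$ and \eqref{eq:integral} give $\mu'-\mu=O(h_n\ell^2L^{1/2})\to0$.
\end{proof}

\section{Construction of the coupling}
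\label{app:coupling}

A configuration is a point $\tv$ of the cone $0<t_1<\cdots<t_r$, identified with
the set of its coordinates. Densities refer to Lebesgue measure on this cone. We
use two elementary facts.

First, suppose that a measure on configurations of size $r-j$ has density $g$.
Adding $j$ independent points, uniform on an interval $A$, produces the density
\begin{equation}
\tv\mapsto j!\,|A|^{-j}\sum_{S\subset\tv:\ |S|=r-j,\ \tv\setminus S\subset A}g(S).
\label{eq:add}
\end{equation}
Second, suppose that a set has probability at least $1-a$ under each of two laws.
A coupling of the two conditional laws given this set extends to a coupling of the
original laws, by using it with probability $1-a$ and coupling the remainders
arbitrarily.

The first lemma is a path-flow construction of a type familiar in transport
problems. Mass travels a long way overall, but no unit of mass takes more than one
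step.

\begin{lemma}[Relay]
\label{lem:relay}
Let $p,p'$ be probability densities and $v=\frac12\int|p-p'|$. Suppose that each
configuration $\tv$ is assigned, measurably, a random path
$\tv=\xi_0,\xi_1,\ldots,\xi_J$ such that $d(\xi_{j-1},\xi_j)\le m$ and the law of
$\xi_J$ does not depend on $\tv$. Let $f_j$ be the density of $\xi_j$ when $\xi_0$
is distributed according to the finite measure $|p-p'|\,d\tv$. If
\[
f_1+\cdots+f_J\le\min(p,p'),
\]
then $p$ and $p'$ have a coupling under which $d\le m$ almost surely and the two
configurations differ with probability at most $2Jv$.
\end{lemma}

\begin{proof}
Let $A_j$ and $A_j'$ be the distributions of $\xi_j$ when $\xi_0$ has density
$(p-p')_+$ and $(p'-p)_+$, respectively. Both starting measures have mass $v$, so
$A_J=A_J'$. By assumption,
\[
R=A_J+\sum_{j=1}^{J-1}(A_j+A_j')\le\min(p,p').
\]
Add up the distributions of $(\xi_{j-1},\xi_j)$ under the first starting measure
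and of $(\xi_j,\xi_{j-1})$ under the second, for $1\le j\le J$. The sum has mass
$2Jv$ and marginals $A_0+R$ and $A_0'+R$. Placing the measure $\min(p,p')-R$ on the
diagonal completes it to a coupling of $p$ and $p'$.
\end{proof}

All our paths have $J=r+1$ steps and differ only in the first. Given $\xi_1$, take
independent uniform points $W_1,\ldots,W_r$ on $[1,2]$, and let $\xi_{1+j}$ be
$\xi_1$ with its $j$ largest points replaced by $W_1,\ldots,W_j$. Each of these
steps changes one point, and the law of $\xi_{r+1}$ is fixed.

\begin{lemma}[Later steps]
\label{lem:later}
Let $I\supset[1,2]$ be an interval in $(0,\infty)$, and let $N:I\to[0,\infty)$
satisfy $N(2)\le3$ and $N(t')-N(t)\ge(t'-t)/2$ for $t'\ge t$. Suppose that $\xi_1$
is distributed according to a finite measure that is supported on configurations
in $I$ and has density at most $\kappa e^{-N(t_r)}$. Then the same holds for
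$\xi_2,\ldots,\xi_{r+1}$, with $\kappa$ replaced by $C\kappa$, where $C$ depends
only on $r$.
\end{lemma}

\begin{proof}
For $j<r$, the density of the $r-j$ smallest points at $S$ is at most
\[
\kappa e^{-N(\max S)}\int_0^\infty\frac{y^{j-1}e^{-y/2}}{(j-1)!}\,dy
=2^j\kappa e^{-N(\max S)}.
\]
For $j=r$, the total mass is at most $C\kappa$. Now apply \eqref{eq:add} with
$A=[1,2]$. In each term either $t_r=\max S$, or $t_r\le2$ and hence
$e^{-N(t_r)}\ge e^{-3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Use the coordinates $t_j=T_{\thet}(x_j)$ for both laws; this leaves $d$ unchanged.
Let $\Omega$ be the event that all coordinates lie in $J_n$. By \eqref{eq:H1} and
\eqref{eq:H2}, $H(n^{-2})\le n^{-2}L^C$ and $H(L+L/\ell)\ge L+L/\ell-m\ell$. Since
$L/\ell^2\to\infty$, \eqref{eq:gamma} shows that $\Omega^c$ has probability $o(1/n)$
under both laws. It suffices to couple the conditional laws given $\Omega$, whose
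densities are
\[
p(\tv)=\{1+o(1/n)\}e^{-t_r},\qquad
p'(\tv)=\{1+o(1/n)\}e^{-H(t_r)}\prod_{j=1}^r\dot H(t_j).
\]

\emph{Bounds on the densities.} Applying $|e^y-1|\le|y|e^{|y|}$ to
$y=\log\{H(t)/t\}$, separately for $t\le1$ and $t>1$, we obtain from \eqref{eq:H1}
that
\begin{equation}
|H(t)-t|\le C\rho_n\ell\,(1+t)\qquad(t\in J_n),
\label{eq:H3}
\end{equation}
with an absolute constant $C$ for large $n$. Because $T_r$ and $|\log T_j|$ are
integrable,
\begin{equation}
v=\int p\,(1-p'/p)_+\le\int p\,|\log(p'/p)|\le C\rho_n\ell+o(1/n).
\label{eq:tv}
\end{equation}
On $J_n$ both $|\log\dot H|$ and $|H(t)-t|$ are $O(\ell)$. Hence there is a constant
$C_0>0$ such that
\begin{equation}
L^{-C_0}e^{-t_r}\le\min(p,p')\le\max(p,p')\le L^{C_0}e^{-t_r}
\qquad\text{on }\Omega .
\label{eq:crude}
\end{equation}
Put $a_n=L^{-2C_0-1}$, $I=[a_n,L+L/\ell]$ and $\tau=L/\ell^3$, and let
$M(t)=\min\{t,H(t)\}$ and $N(t)=\max\{t,H(t)\}$. On $I$ we have $\dot H\to1$
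uniformly. Thus $M$ and $N$ increase with slope at least $1/2$ there, and
$N(2)\le3$ by \eqref{eq:H3}. For configurations in $I$,
\begin{equation}
\max(p,p')\le2e^{-M(t_r)},\qquad
\min(p,p')\ge\tfrac12e^{-N(t_r)},\qquad
e^{-M(t_r)}\le L^{m-\eta}e^{-N(t_r)},
\label{eq:fine}
\end{equation}
the last inequality by \eqref{eq:H2}.

We split $\Omega$ into three classes and choose the first step separately on each.
We show that each class contributes at most $o(1)\min(p,p')$ to every $f_j$,
$1\le j\le r+1$, uniformly on $\Omega$.

\emph{Class 1: $t_1<a_n$.} Replace $t_1$ by a uniform point on $[1,2]$. Integrating
out $t_1$ and using \eqref{eq:crude} and \eqref{eq:add}, we find that the
contribution to $f_1$ is at most $Ca_nL^{C_0}e^{-t_r}$. By Lemma~\ref{lem:later} on
$J_n$, with the function $t\mapsto t$, the same bound holds for all $f_j$. By
\eqref{eq:crude} it is at most $CL^{-1}\min(p,p')$.

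\emph{Class 2: $t_1\ge a_n$ and $t_r\le\tau$.} Take $\xi_1=\xi_0$. By
\eqref{eq:H3}, $H(t_r)-t_r=O(1/\ell)$, so $p'/p\to1$ uniformly on this class. The
contribution to $f_1$ is $o(1)e^{-N(t_r)}$, and Lemma~\ref{lem:later} on $I$ and
\eqref{eq:fine} give the claim.

\emph{Class 3: $t_1\ge a_n$ and $t_r>\tau$.} Replace the $m$ largest points by
independent uniform points on $[1,\tau/2]$. The set $S$ of retained points is
nonempty because $r>m$. With $s=\max S$, its density is at most
\[
2\int_{\max(s,\tau)}^{L+L/\ell}(t-s)^{m-1}e^{-M(t)}\,dt .
\]
If $s\ge\tau/2$, this is at most $Ce^{-M(s)}$. If $s<\tau/2$, it is at most
\[
CL^{m-1}e^{-M(\tau)}\le CL^{m-1}e^{-\tau/4}e^{-M(\tau/2)}\le Ce^{-M(\tau/2)}.
\]
The largest point of the new configuration does not exceed $\max(s,\tau/2)$. By
\eqref{eq:add} and \eqref{eq:fine}, the contribution to $f_1$ is therefore at most
\[
C\tau^{-m}e^{-M(t_r)}\le C\ell^{3m}L^{-\eta}e^{-N(t_r)},
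\]
and it is supported on configurations in $I$. Lemma~\ref{lem:later} and
\eqref{eq:fine} again give the claim. This is the step that determines the sharp
constant: spreading $m$ points over $[1,\tau/2]$ gains the factor $L^{-m+o(1)}$,
which just offsets the likelihood ratio $L^{m-\eta}$.

Hence $f_1+\cdots+f_{r+1}\le\min(p,p')$ for large $n$. Lemma~\ref{lem:relay} and
\eqref{eq:tv} prove the proposition.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

\begin{lemma}[Two points]
\label{lem:two-point}
Let $(\Xv_i,\Xv_i')$, $1\le i\le n$, be independent copies of a coupling of
$P_{\thet}$ and $P_{\thet'}$. Let $\pi_n$ be the probability that some pair has
$d>2q$ or that more than $\varepsilon n$ pairs are unequal. Then some
$Q\in\Qn(\thet)$ and $Q'\in\Qn(\thet')$ are within total variation distance $\pi_n$.
If $\thet,\thet'\in U$, then
\[
R_n(\psi;U)\ge\tfrac12|\psi(\thet)-\psi(\thet')|(1-\pi_n).
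\]
Moreover, for $\varepsilon>0$,
$\pi_n\le nP\{d(\Xv,\Xv')>2q\}+P(\Xv\ne\Xv')/\varepsilon$.
\end{lemma}

\begin{proof}
Outside the exceptional event, form $\Yv_i$ by replacing the
$\min\{q,d(\Xv_i,\Xv_i')\}$ largest unmatched values of $\Xv_i$ by the same number
of largest unmatched values of $\Xv_i'$, and put $\Yv_i'=\Yv_i$. This vector is
within distance $q$ of both $\Xv_i$ and $\Xv_i'$, and it equals them when they
agree. On the exceptional event put $\Yv_i=\Xv_i$ and $\Yv_i'=\Xv_i'$ for all $i$.
Both samples satisfy \eqref{eq:contamination}, and they coincide with probability
at least $1-\pi_n$. The risk bound follows from the triangle inequality, and the
last assertion from the union bound and Markov's inequality.
\end{proof}

\begin{lemma}[Perturbation]
\label{lem:perturb}
Fix $\thet$ with $k\ne0$, and let $g(u)=\alpha u^{1-k}+\beta u+\lambda u\log u$, where
$\alpha=0$ if $k>0$. Let $0<h=O(\ell/L)$. There are parameters $\thet_n'\to\thet$
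with shape $k'=k/(1+\lambda h)$ such that $H=T_{\thet_n'}\circ x_{\thet}$ satisfies
\eqref{eq:H1} with $\rho_n=Ch$, where $C$ depends only on $k$ and $g$, and
\[
\sup_{0<t\le2L}|H(t)-t-Lh\,g(t/L)|\to0,\qquad
z_p(\thet_n')-z_p(\thet)=-\sigma y_p^k\lambda h\ell+O(h).
\]
\end{lemma}

\begin{proof}
Define $\thet_n'$ by its shape $k'$ and the affine function
\[
w_{\thet_n'}(x)=L^{k'-k}(1+k'h\beta)\,w_{\thet}(x)+L^{k'}k'h\alpha .
\]
The first coefficient tends to one and the second to zero, because $\alpha=0$ unless
$k'<0$. Hence $\thet_n'\in\Theta$ for large $n$ and $\thet_n'\to\thet$. With $u=t/L$
and $w_{\thet}\{x_{\thet}(t)\}=t^k$, we have
\[
H(t)=t\,u^{\lambda h}\{1+k'h(\beta+\alpha u^{-k})\}^{1/k'}.
\]
The term $\alpha u^{-k}$ is bounded on $0<u\le2$. Uniformly there,
\[
\log\{H(t)/t\}=h\,g(u)/u+O(h^2),\qquad t\dot H(t)/H(t)=1+O(h),
\]
which gives \eqref{eq:H1}. Put $y=\log\{H(t)/t\}$. Since $|y|\le Ch(1+|\log u|)$, we
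have $u|e^y-1-y|\le uy^2e^{|y|}\le Ch^2$. Thus $H(t)-t=Lh\,g(u)+O(Lh^2)$, and
$Lh^2\to0$.

Finally, $z_p(\thet_n')=x_{\thet}(t^*)$, where $H(t^*)=y_p$. On $[y_p/2,2y_p]$ we have
$\log H(t)=\log t-\lambda h\ell+O(h)$, so $\log t^*=\log y_p+\lambda h\ell+O(h)$. The
derivative of $x_{\thet}(t)$ with respect to $\log t$ is $-\sigma t^k$, and
$h^2\ell^2=o(h)$. This proves the last expansion.
\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{thm:exact}]
Let $k_0\ne0$ and fix $\delta>0$ and $0<\eta<1$. By \eqref{eq:B}, there is a function
$g$ as in Lemma~\ref{lem:perturb} with $\|g\|=1$ and $\lambda=B(k_0)/|k_0|$. Apply
that lemma at $\thetao$ with $h=(m-2\eta)\ell/L$. By continuity, $|g|\le1+o(1)$ on
$(0,1+1/\ell]$, so \eqref{eq:H2} holds for large $n$.
Proposition~\ref{prop:coupling} provides a coupling for which, in
Lemma~\ref{lem:two-point},
\[
\pi_n\le o(1)+\{C\ell^2/L+o(1/n)\}/\varepsilon_n\to0 .
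\]
Eventually $\thet_n'\in U_\delta$, and
\[
|k'-k_0|\sim B(k_0)h,\qquad
|z_p(\thet_n')-z_p(\thetao)|\sim\sigma_0y_p^{k_0}\frac{B(k_0)}{|k_0|}\,h\ell .
\]
Since $h/2=(q-\eta)\ell/L$, both bounds follow on letting $\eta\downarrow0$.

If $k_0=0$, apply the bound for the shape at a point $(\mu_0,\sigma_0,k)\in U_\delta$
with $k<0$. Then let $k\uparrow0$ and use the continuity of $B$ on $(-\infty,0]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}(ii) and lower bounds in
Theorem~\ref{thm:rates}]
For fixed $\thet$ and small $h>0$, the relation $T_{\thet_h}=(1+h)T_{\thet}$ defines a
parameter $\thet_h$ with the same shape and support, and $\thet_h\to\thet$ as
$h\downarrow0$. We have $z_p(\thet_h)=x_{\thet}\{y_p/(1+h)\}$, so
$|z_p(\thet_h)-z_p(\thet)|\asymp h$. The Kullback--Leibler divergence of
$P_{\thet_h}$ from $P_{\thet}$ is $r\{h-\log(1+h)\}\le rh^2/2$. By Pinsker's
inequality, the total variation distance is at most $h\sqrt r/2$ for one block and
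$h\sqrt{rn}/2$ for $n$ blocks.

Let $r\le2q$. Then $d\le2q$ always, so we may use a maximal coupling in
Lemma~\ref{lem:two-point}. For fixed $\varepsilon$ and fixed $h<\varepsilon/\sqrt r$,
the law of large numbers gives $\pi_n\to0$. This proves
Theorem~\ref{thm:consistency}(ii).

For Theorem~\ref{thm:rates}, let $\thet$ be the center of $U$. If $r\le2q$ and
$\varepsilon_n>0$, take $h=c\varepsilon_n$ with $c$ small. Then $\pi_n\le1/2$, and the
risk is bounded below by a multiple of $\varepsilon_n$. For any $r$, take
$h=(rn)^{-1/2}$ and no contamination. The two sample laws are within total variation
distance $1/2$, and the risk is bounded below by a multiple of $n^{-1/2}$.

It remains to treat $r\ge2q+1$ and $\varepsilon_n\ge n^{-1/2}$. Apply
Lemma~\ref{lem:perturb} with $g(u)=u\log u$ and
$h=c\min(\varepsilon_n/\ell,\ell/L)$. For small $c$, condition \eqref{eq:H2} holds
with $\eta=1$, and Proposition~\ref{prop:coupling} gives
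$\pi_n\le Cc+o(1)\le1/2$. The two return levels differ by a quantity of order
$h\ell=c\min(\varepsilon_n,\ell^2/L)$, and Lemma~\ref{lem:two-point} completes the
proof.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:endpoint}]
Write $k=k_0$ and $s=n^{-1/(m+1)}/4$, and let $\thet'$ be $\thetao$ with the location
decreased by $\sigma_0s^k/k$. In the coordinates $t_j=T_{\thetao}(x_j)$, the law
$P_{\thet'}$ has density $e^{-H(t_r)}\prod_j\dot H(t_j)$, where
\[
H(t)=(t^k-s^k)_+^{1/k}\le t,\qquad
\dot H(t)=\{1-(s/t)^k\}^{1/k-1}\mathbf 1(t>s).
\]
For $2s\le t\le2L$,
\begin{equation}
|\log\dot H(t)|\le C(s/t)^k,\qquad
0\le t-H(t)\le Cs^kt^{1-k}\le Cn^{-c}.
\label{eq:end-bounds}
\end{equation}
Let $\Omega=\{t_{m+1}\ge2s,\ t_r\le2L\}$. By \eqref{eq:gamma}, under either law
$\Omega^c$ has probability at most $(2s)^{m+1}+o(1/n)\le\{1/8+o(1)\}/n$. Let $p$ and
$p'$ be the conditional densities given $\Omega$. By \eqref{eq:end-bounds},
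$\min(p,p')\ge ce^{-t_r}$ for configurations in $I=[2s,2L]$. Also, on $\Omega$,
\[
|p-p'|\le
\begin{cases}
Cn^{-c}e^{-t_r},&t_1\ge\sqrt s,\\[1mm]
Ce^{-t_r}\bigl\{1+\prod_{j=1}^m\dot H(t_j)\bigr\},&t_1<\sqrt s .
\end{cases}
\]
As the first step of the path, replace the $m$ smallest points by independent uniform
points on $[1,2]$. The new configuration lies in $I$. Integrate out $t_1,\ldots,t_m$,
using $\int_0^a\dot H=H(a)\le a$, and apply \eqref{eq:add}. This gives
\[
f_1\le C(n^{-c}+\sqrt s)L^me^{-t_r}=o(1)e^{-t_r}.
\]
In particular $2v=\int f_1=o(1)$. Lemma~\ref{lem:later} with $N(t)=t$ shows that
Lemma~\ref{lem:relay} applies. We obtain a coupling of $P_{\thetao}$ and $P_{\thet'}$
with
\[
nP\{d(\Xv,\Xv')>m\}\le1/8+o(1),\qquad P(\Xv\ne\Xv')=o(1).
\]
Hence $\pi_n\le1/2$ for large $n$, and Lemma~\ref{lem:two-point} gives
$R_n(\omega;U)\ge\sigma_0s^k/(4k)$. This is of order $n^{-k_0/(2q+1)}$.
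\end{proof}

\end{document}
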